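# Convergence of unmodified POMCP-DPW with continuous, discrete, and mixed observation spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** POMCP-DPW is a tree search algorithm for partially observable Markov decision processes that combines unweighted particle beliefs with double progressive widening. Sunberg and Kochenderfer showed that it converges to the QMDP value on continuous observation spaces, after changing the algorithm in four ways and assuming a bounded horizon and a regularity hypothesis. This paper proves convergence of the unchanged algorithm, for every positive exploration constant and all widening exponents in $(0,1)$. The result needs no regularity hypothesis, allows an infinite discounted horizon, and covers continuous, discrete, and mixed observations. The limit is the value of a problem in which discrete observations update the belief and continuous observations reveal the state. For continuous observations we also find the exact large deviation rate of the estimates. Examples show that the polynomial error bound of the modified algorithm does not carry over, and that convergence can fail when the action and observation spaces are both countably infinite.

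## 1 Introduction

A partially observable Markov decision process (POMDP) models an agent that must act on noisy evidence about its state. Large POMDPs are often solved online by growing a search tree from the current belief. POMCP (Silver and Veness 2010) does this with unweighted state particles. POMCP-DPW adds double progressive widening (Couëtoux et al. 2011), which limits branching so that the tree can deepen in continuous spaces.

Sunberg and Kochenderfer (2018) identified a weakness of this combination. A continuous observation never repeats, so each belief below the root holds one particle, and the search behaves as though the state were visible. Their Theorem 1 states that the root estimates are within $Cn^{-1/(10d_{\max}-7)}$ of the QMDP value (Littman, Cassandra, and Kaelbling 1995), exponentially surely in the number $n$ of simulations. It assumes a bounded horizon $d_{\max}$, continuous states and observations, and a polynomial lower bound on the probability of sampling a nearly optimal action (the *regularity hypothesis*).

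That theorem concerns a modified algorithm, with polynomial exploration, no rollouts, deterministic selection among existing observations, and prescribed depth-dependent coefficients. For POMCP-DPW itself, the authors give a heuristic argument and experiments. They also suggest that it may be optimal in the limit when observations are discrete.

This paper analyzes POMCP-DPW itself and makes three contributions.

1. Theorem 1 identifies its almost sure limit. The limit is the QMDP value for continuous observations and the optimal value for finitely many observations. For mixed observations it can differ from both. When actions are sampled from an atomless distribution, the most visited action is nearly optimal for the limiting problem exponentially surely.
2. Theorem 2 gives the exact exponential decay rate of the error probability for continuous observations. The speed of decay does not depend on the horizon.
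3. Propositions 1 and 2 mark the limits of these results. Our guarantees concern a fixed accuracy, and Proposition 1 shows that the polynomial bound quoted above is false for the unmodified algorithm. Proposition 2 shows that discrete observations alone do not ensure optimality.

Section 2 reviews related analyses and Section 3 fixes the model and algorithm. Section 4 states the theorems, and Section 5 gives the examples. The proofs are in the appendices.

## 2 Prior Work

UCT (Kocsis and Szepesvári 2006) applies a logarithmic exploration bonus at every node, and the convergence argument for POMCP on finite problems is a reduction to UCT. The regret of such a bandit rule can have polynomial tails (Audibert, Munos, and Szepesvári 2009). Shah, Xie, and Xu (2022) pointed out that this undermines the concentration used in the original analysis, and proved guarantees for a polynomial bonus.

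Analyses of widening have also used polynomial bonuses. Auger, Couëtoux, and Teytaud (2013) treat fully observable problems, and the theorem of Sunberg and Kochenderfer is a reduction to theirs. These are the two results closest to ours. Dam (2025) combines polynomial bonuses with action partitioning and power mean backups.

Other work obtains near-optimal POMDP values by weighting particles with observation likelihoods. This includes weighted sparse sampling (Lim, Tomlin, and Sunberg 2020), particle belief approximations (Lim et al. 2023), and Voro-POMCPOW (Kong and Indelman 2026), which uses finitely many actions and a polynomial bonus. Those results concern different algorithms. We know of no earlier convergence proof for double progressive widening with the logarithmic bonus in continuous spaces, and no earlier description of the limit under mixed observations.

Several ideas in our proofs are borrowed. The one-particle property is Lemma 1 of Sunberg and Kochenderfer. Induction over alternating decision and chance nodes is used in the UCT analyses above. Kong and Indelman propagate particle errors down a growing tree with martingale bounds, as our Lemma 3 does for unweighted particles. Fixing future randomness with a seed is familiar from DESPOT (Somani et al. 2013).

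Our analysis differs in treating the two directions of error separately. Overestimation has uniformly light tails even with a logarithmic bonus, while underestimation can be handled without any tail bound.

## 3 Background

### 3.1 POMDPs

The state, action, and observation spaces $\mathcal S,\mathcal A,\mathcal O$ are standard Borel. The generative model is a probability kernel $G(\cdot\mid s,a)$ for the next state and observation $(s',o)$. The reward is a measurable function $R(s,a)$, scaled to lie in $[0,1]$. The discount is $\gamma\in(0,1]$ and the depth limit is $d_{\max}\in\{1,2,\dots,\infty\}$. We write
$$H_d=\sum_{0\le t<d}\gamma^t,\qquad H=H_{d_{\max}},$$
and require $H<\infty$.

For a belief $b$, let $bf=\int f\,db$, let $R(b,a)=\int R(s,a)\,b(ds)$, and let $bG_a=\int G(\cdot\mid s,a)\,b(ds)$. The probability of observing exactly $o$ is
$$p(o\mid b,a)=bG_a(\mathcal S\times\{o\}).$$
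When it is positive, $b^{ao}$ denotes the conditional law of $s'$ given $o$. The set of *discrete observations* is
$$D=\{o:\ p(o\mid\delta_s,a)>0\text{ for some }s,a\},$$
where $\delta_s$ is the point mass at $s$. For continuous observations, $D=\emptyset$.

### 3.2 POMCP-DPW

Fix any $c,k_a,k_o>0$ and $\alpha_a,\alpha_o\in(0,1)$. New actions are proposed independently from a distribution $\mu$. The tree has history nodes $h$ and action nodes $ha$, with child sets $\mathcal C$ and visit counts $N$. An action node also stores its mean return $\hat Q(ha)$ and a list $L(ha)$ of generated outcomes. All of these start at zero or empty. Each simulation draws $s\sim b$ and calls Simulate$(s,b,d_{\max})$.

> **Algorithm 1.** Simulate$(s,h,d)$
>
> 1. If $d=0$, return $0$.
> 2. If $|\mathcal C(h)|\le k_aN(h)^{\alpha_a}$, draw an action from $\mu$ and add it to the set $\mathcal C(h)$.
> 3. Choose $a\in\mathcal C(h)$ with the largest *score* $\hat Q(ha)+c\sqrt{\log N(h)/N(ha)}$. Untried actions have infinite score, and ties go to the oldest action.
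> 4. If $|\mathcal C(ha)|\le k_oN(ha)^{\alpha_o}$, *generate* $(s',o)\sim G(\cdot\mid s,a)$, append it to $L(ha)$, and add $o$ to the set $\mathcal C(ha)$. Otherwise *resample* $(s',o)$ uniformly from $L(ha)$.
> 5. If $o$ is new, let $v=\text{Rollout}(s',hao,d-1)$. Otherwise let $v=\text{Simulate}(s',hao,d-1)$.
> 6. Increment $N(h)$ and $N(ha)$. Average $R(s,a)+\gamma v$ into $\hat Q(ha)$, and return $R(s,a)+\gamma v$.

This is Algorithm 1 of Sunberg and Kochenderfer (2018). They choose an observation in proportion to its multiplicity and then choose one of its particles uniformly, which is the same as a uniform draw from $L(ha)$.

Rollout may be any measurable rule that uses its arguments and fresh randomness to return a number in $[0,H_{d-1}]$. For finite $\mathcal A$ we also allow the variant in which all actions are present from the start. In that variant we take $\mu$ to be uniform and regard every action as proposed.

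After $n$ simulations, $\hat Q_n(a)$ is the estimate of root action $a$, $\hat V_n$ is the mean of the $n$ root returns, and $\hat a_n$ is a most visited root action.

The subtree of a root action $a$ receives independent draws from $b$ and reads no statistics from the rest of the tree. Its successive returns can therefore be generated in advance by forcing $a$ at the root. We call them the *return sequence* of $a$ and write $q_m(a)$ for the mean of the first $m$ terms, so that $\hat Q_n(a)=q_{N(ba)}(a)$. Given the root proposals, distinct actions have independent return sequences. This is the usual stack-of-rewards construction for bandits (Lattimore and Szepesvári 2020).

## 4 Convergence Results

### 4.1 The Limit

**Assumption 1.** The set $D$ is countable. In addition, either $\mathcal A$ is finite or
$$\inf_{F\subseteq D\text{ finite}}\ \sup_{s,a}\ G\big(\mathcal S\times(D\setminus F)\mid s,a\big)=0.\tag{1}$$

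**Definition 1 (Revealed value).** Let $V_0=0$, and for $j\ge1$ let
$$Q_j(b,a)=R(b,a)+\gamma\,\mathbb E\,V_{j-1}(b'),\qquad V_j(b)=\operatorname*{ess\,sup}_{a\sim\mu}Q_j(b,a),$$
where $(s',o)\sim bG_a$ and
$$b'=\begin{cases}b^{ao}&\text{if }o\in D,\\ \delta_{s'}&\text{if }o\notin D.\end{cases}$$
The *revealed values* are $Q^\circ=Q_{d_{\max}}$ and $V^\circ=V_{d_{\max}}$.

These functions are measurable, since an essential supremum of a bounded nonnegative function is the limit of its $L^q$ norms. By induction $0\le Q_{j+1}-Q_j\le\gamma^j$, so for $d_{\max}=\infty$ the values are defined as uniform limits.

The essential supremum is the ordinary supremum whenever $\mu$ gives positive probability to the $\Delta$-optimal actions for every $\Delta>0$. This holds under the regularity hypothesis, and also when $\mathcal A$ is countable and $\mu$ has full support. In general, optimal and QMDP values below are understood relative to $\mu$.

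Following Auger, Couëtoux, and Teytaud (2013), a property holds *exponentially surely in $n$* if its probability is at least $1-C\exp(-n^\eta/C)$ for some constants $C,\eta>0$.

**Theorem 1 (POMCP-DPW convergence to the revealed value).** *Under Assumption 1, the following hold for every initial belief $b$, every rollout rule, and all hyperparameters as in Section 3.2.*

*(i) Almost surely, every action $a$ proposed at the root is visited infinitely often and $\hat Q_n(a)\to Q^\circ(b,a)$.*

*(ii) Almost surely, $\hat V_n$, $\hat Q_n(\hat a_n)$, and $Q^\circ(b,\hat a_n)$ all converge to $V^\circ(b)$.*

*(iii) If $\mu$ has no atoms, then for each $\epsilon>0$ the three quantities in (ii) are within $\epsilon$ of $V^\circ(b)$ exponentially surely in $n$.*

The proof is in Appendix A. In outline, a discrete observation recurs, and the particles below it approach the Bayesian posterior. Any other observation starts an independent search from a known state. No action can overestimate its value for long, uniformly enough to allow a polynomially growing number of actions. In the other direction, once a single good action has an accurate estimate, its score bounds the score of every later choice from below.

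If $D=\emptyset$, then $V_j(\delta_s)$ is the fully observable value and $Q^\circ$ is the QMDP value $Q_{\rm MDP}$. If $\mathcal O$ is countable, Definition 1 is the Bellman recursion of the POMDP. This gives two special cases.

**Corollary 1.** *With continuous observations, the root estimates of POMCP-DPW converge almost surely to the QMDP values. If $\mathcal O$ is finite, or if $\mathcal O$ is countable and $\mathcal A$ is finite, they converge almost surely to the optimal POMDP action values.*

For finite $\mathcal A$ and $\mu$ of full support, part (i) also shows that the action with the largest estimate eventually maximizes $Q^\circ(b,\cdot)$. For infinite $\mathcal A$ we use the most visited action, because a newly added action can have the largest estimate after one lucky return.

### 4.2 Error Probabilities

Suppose $D=\emptyset$ and fix $b$ and $a$. Let $v(s')=V_{d_{\max}-1}(\delta_{s'})$ be the fully observable value of the next state. With $(s',o)\sim bG_a$, define
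$$\xi=\gamma\big(v(s')-\mathbb Ev(s')\big),\qquad w(t)=\frac{1-t^{(1-\alpha_o)/\alpha_o}}{1-\alpha_o},$$
$$\Lambda(\lambda)=\int_0^1\log\mathbb E\,e^{\lambda w(t)\xi}\,dt,\qquad I(x)=\sup_{\lambda\in\mathbb R}\big(\lambda x-\Lambda(\lambda)\big).$$
The function $w$ describes the extra weight that resampling gives to older observations.

**Theorem 2 (Exact error exponent).** *If $D=\emptyset$, the errors $q_m(a)-Q_{\rm MDP}(b,a)$ satisfy a large deviation principle with speed $k_om^{\alpha_o}$ and rate function $I$, and*
$$I(x)\ge(2-\alpha_o)x^2/H^2.$$
*If $\xi$ is not almost surely zero, then for all sufficiently small $\epsilon>0$,*
$$\lim_{m\to\infty}\frac{-\log\mathbb P\big(|q_m(a)-Q_{\rm MDP}(b,a)|>\epsilon\big)}{k_om^{\alpha_o}}=\min\{I(\epsilon),I(-\epsilon)\}\in(0,\infty).$$

The exponent does not depend on the exploration constant, the action widening parameters, or the rollout rule. Appendix B proves the theorem and the following bound in terms of the total number of simulations.

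**Corollary 2.** *Suppose $D=\emptyset$, $\mathcal A$ is finite, and $\mu$ has full support. For each $\epsilon>0$ there is a $C$ such that, for all $n$,*
$$\mathbb P\Big(\max_a|\hat Q_n(a)-Q_{\rm MDP}(b,a)|>\epsilon\Big)\le C\exp\big(-(\log n)^{\alpha_o}/C\big).$$

### 4.3 Observation Model Requirement

The set $D$ is countable whenever observations have a density with respect to a fixed $\sigma$-finite measure, since each point of $D$ is an atom of that measure. Condition (1) holds whenever $D$ is finite. Assumption 1 therefore covers every problem in the theorem of Sunberg and Kochenderfer. It also covers sensors that combine continuous readings with finitely many special outputs, such as saturation or a missed detection.

## 5 Examples

All three examples have $\gamma=1$ and $d_{\max}=2$. Rollouts choose an action from $\mu$, and the hyperparameters are arbitrary.

### 5.1 Sensor Dropout

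The state contains a fixed, uniformly random bit. The first step pays nothing. Its observation is independent of the bit: with probability $p$ it is the symbol "no reading", and otherwise it is uniform on $[0,1]$. At the second step the agent earns $1$ for guessing the bit, and $\mu$ is uniform on the two guesses.

The optimal value is $1/2$ and the QMDP value is $1$. By Theorem 1, POMCP-DPW converges to $1-p/2$. Every value between the two is therefore a possible limit, although the sensor carries no information.

### 5.2 Safe or Risky

There are two actions, $\mu$ is uniform, and all observations are uniform on $[0,1]$. The first step pays nothing. The safe action leads to a state in which both actions pay $1/2$. The risky action leads with probability $3/4$ to a state in which both pay $1$, and otherwise to a state in which both pay $0$. With an irrelevant continuous coordinate added to the state, this problem meets all hypotheses of the theorem of Sunberg and Kochenderfer.

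**Proposition 1.** *There is a $C$ such that, for all large $n$, with probability at least $\exp(-C(\log n)^{\alpha_o})$, the risky action has estimate $0$ although its value is $3/4$.*

*Proof.* We use the starvation mechanism familiar from bandits (Audibert, Munos, and Szepesvári 2009). Let $m=\lfloor4c^2\log n\rfloor+1$. The first $m$ risky returns use at most $k_om^{\alpha_o}+1$ generated states, so they are all zero with probability at least $4^{-k_om^{\alpha_o}-1}$. Independently, the safe action is present at the first simulation with probability at least $1/2$.

On both events the safe action always has score at least $1/2$. After $m$ visits, the risky action has score at most $c\sqrt{\log n/m}<1/2$ through simulation $n$, so it is not chosen again. ∎

Thus the power $(\log n)^{\alpha_o}$ in Corollary 2 is sharp. The failure probability decays more slowly than every power of $n$. No polynomial error bound can hold for the unmodified algorithm on this problem, either exponentially surely or in expectation.

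### 5.3 Noise Dial

The state again contains a fixed uniform bit. Let $\mathcal A=\mathcal O=\{1,2,\dots\}$ and $\mu(a)=1/(a(a+1))$. Action $a$ produces an observation uniform on $\{1,\dots,2^a\}$, independent of the state.

At the first step, action $1$ pays $3/4$ and leads to a state with no further reward. Every other action pays nothing and leads to a guessing step, where an action pays $1$ if its parity equals the bit and $0$ otherwise. Action $1$ is uniquely optimal, and all other first actions have value $1/2$.

**Proposition 2.** *In this problem $V^\circ(b)=3/4$, but $\hat V_n\to1$ in probability. With probability tending to one, both the most visited action and the action with the largest estimate are suboptimal.*

Widening keeps finding actions whose observations have not yet repeated, and these actions appear to reveal the bit. Appendix C gives the proof. All spaces here are countable, so the second sentence of Assumption 1 cannot be dropped.

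## 6 Conclusion

POMCP-DPW converges without polynomial exploration, tuned widening schedules, or a regularity hypothesis. Under Assumption 1, it treats discrete observations correctly and treats all other observations as revealing the state. With continuous observations, the probability of a fixed error decays exponentially in the number of observation children, at an explicit rate.

We have not determined how the required number of simulations depends on the accuracy. Models with uncountable $D$, such as deterministic continuous dynamics with noiseless sensors, are also outside our analysis.

## Appendix A: Proof of Theorem 1

### A.1 Widening and Action Selection

A *visit* to $h$ is a call of Simulate at $h$. For either widening test, with parameters $(k,\alpha)$, after $m$ visits we have
$$\#\text{children}\le km^\alpha+1,\qquad \#\text{tests passed}\ge km^\alpha-O(1).\tag{2}$$
The first bound is immediate. For the second, suppose the test last failed at visit $u$. It has then been passed at least $k(u-1)^\alpha+(m-u)$ times, and
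$$km^\alpha\le k(u-1)^\alpha+k(m-u+1)^\alpha\le k(u-1)^\alpha+(m-u)+O(1).$$
If it never failed, it was passed $m\ge km^\alpha-O(1)$ times.

Let $\kappa=k_a+1$, or $\kappa=|\mathcal A|$ if all actions are present from the start. Put
$$A_m=\kappa m^{\alpha_a},\qquad t_m=\lfloor m/(2A_m)\rfloor.$$
A history node with $m\ge1$ visits has at most $A_m$ actions, and $t_m$ grows like $m^{1-\alpha_a}$.

**Lemma 1.** *There are deterministic constants $c_*,m_*>0$ and a deterministic sequence $r_m\to0$ such that the following hold at any history node after $m$ visits.*

*(a) If $m\ge m_*$, every action present by visit $m/2$ has at least $c_*\log m$ visits.*

*(b) Let $v\le H$. If at each of the visits $t_m+1,\dots,m$ some action has score at least $v$, then the mean return at the node and the estimate of any most visited action are both at least $v-r_m$.*

*Proof.* (a) Some action is chosen at least $m/(2A_m)$ times after visit $m/2$. At the last of these choices its score is at most
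$$H+c\sqrt{\frac{\log m}{m/(2A_m)-1}}\le H+1$$
for large $m$. Every action present then has bonus at most $H+1$, and hence at least $c^2\log(m/2-1)/(H+1)^2$ visits.

(b) We may assume $v\ge0$. Consider an action chosen after visit $t_m$, with final count $N_a$. At its last selection its score was at least $v$. Its returns therefore sum to at least
$$N_av-H-c\sqrt{N_a\log m}.$$
This is also true, trivially, when $N_a=1$. The remaining actions have at most $t_m$ visits in total. Summing and applying the Cauchy–Schwarz inequality gives the first claim with
$$r_m=H(t_m+A_m)/m+c\sqrt{A_m\log m/m}.$$
A most visited action has $N_a\ge m/A_m>t_m$, so it was chosen after visit $t_m$. Dividing its bound by $N_a$ gives the second claim. ∎

### A.2 Preliminary Definitions

We prove the remaining lemmas for all initial beliefs, rollout rules, and depth limits at most $d_{\max}$ simultaneously, keeping the same bound $H$. We arrange the randomness as follows, which does not change the law of the algorithm.

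The *core* consists of the nodes whose histories contain only observations in $D$. Address an action by its order of insertion at its parent. The core history nodes then have countably many addresses. Draw an infinite sequence of proposals for each address in advance, and let $\mathcal F_0$ be the $\sigma$-field they generate.

Whenever a core action node generates $(s',o)$, attach an independent uniform seed $\omega\in[0,1]$ and store the triple $z=(s',o,\omega)$ in its list. If $o\notin D$, the seed supplies all randomness used at and below the child $hao$, including its first rollout.

Almost surely, an observation outside $D$ is never generated twice at the same node. Such a child therefore always receives the same state $s'$. It returns one rollout value, followed by the root returns of a run of POMCP-DPW from $\delta_{s'}$ with one less step remaining. Let $T_z(m)$ be the sum of the first $m$ of these values. For a given node $ha$, this is a measurable function of $z$, defined for every $m\ge0$.

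Let $\mathcal F_n$ be generated by $\mathcal F_0$ and all draws in the first $n$ simulations, including the seeds. At each core node, both the action that simulation $n$ would choose and the branch it would take in step 4 are $\mathcal F_{n-1}$-measurable.

**Definition 2 (Likely node).** Let $1/\tau$ be a positive integer. The root is *$\tau$-likely* and has belief $b$. Suppose $h$ is $\tau$-likely, with belief $b_h$ and positive remaining depth. If $a$ is a proposal at $h$ and $p(o\mid b_h,a)\ge\tau$, then $hao$ is $\tau$-likely and has belief $b_h^{ao}$.

These nodes and their beliefs are determined by $\mathcal F_0$.

**Definition 3 (Tame variable).** A random variable $X\ge0$ is *tame* if, almost surely,
$$\mathbb P(X>x\mid\mathcal F_0)\le C\exp(-x^\eta/C)\quad\text{for all }x\ge0.$$
The constants $C,\eta>0$ may depend only on $H$, $\kappa$, the hyperparameters, the distance from the root of the node in question, and the numbers $\epsilon,\tau,j$ in the statement at hand. In particular, they do not depend on beliefs, actions, observations, test functions, or the rollout rule.

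Constant multiples, fixed positive powers, and sums of boundedly many tame variables are tame. If $X_1,X_2,\dots$ are tame with common constants and $\delta>0$ is fixed, then
$$\sup_{i\ge1}X_i/i^\delta\ \text{ is tame.}\tag{3}$$
This follows from a union bound, because $x^\eta i^{\delta\eta}\ge(x^\eta+i^{\delta\eta})/2$ for $x\ge1$. None of these facts requires independence.

### A.3 Accuracy of the Particles

**Lemma 2.** *Let $E_n\in\mathcal F_n$, let $x_n\in[0,1]$ be $\mathcal F_n$-measurable, and put*
$$\bar x_n=\mathbb E[x_n1_{E_n}\mid\mathcal F_{n-1}]\,/\,\mathbb P(E_n\mid\mathcal F_{n-1}),$$
*with $0/0=0$. For each $\epsilon>0$ there is a tame $X$ such that, for all $n$,*
$$\Big|\sum_{t\le n}1_{E_t}(x_t-\bar x_t)\Big|\le\epsilon\sum_{t\le n}1_{E_t}+X.$$

*Proof.* Hoeffding's lemma states that $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2/8}$ for $U\in[0,1]$. Apply it conditionally on $\mathcal F_{t-1}$ and $E_t$, with $\lambda=\pm8\epsilon$. For either sign,
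$$\exp\Big(8\epsilon\sum_{t\le n}1_{E_t}\big(\pm(x_t-\bar x_t)-\epsilon\big)\Big)$$
is a nonnegative supermartingale starting at $1$. By the maximal inequality, the least valid $X$ satisfies $\mathbb P(X>x\mid\mathcal F_0)\le2e^{-8\epsilon x}$. ∎

Below, an inequality about the first $m$ visits to a node is asserted for every $m$ such that those visits occur.

**Lemma 3.** *Let $h$ be $\tau$-likely and let $a$ be a proposal at $h$. Let $s_i$ and $z_i$ be the incoming state and the selected triple at the $i$th visit to $ha$. Let $f$ and $\phi$ be measurable $[0,1]$-valued functions of states and triples, fixed given $\mathcal F_0$. Write $\bar\phi$ for the mean of $\phi$ when $(s',o)\sim b_hG_a$ and $\omega$ is an independent seed. For each $\epsilon>0$ there is a tame $X$ such that, for all $m$,*
$$\Big|\sum_{i\le m}\big(f(s_i)-b_hf\big)\Big|\le\epsilon m+X,\qquad\Big|\sum_{i\le m}\big(\phi(z_i)-\bar\phi\big)\Big|\le\epsilon m+X.$$

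*Proof.* Say that a sequence *settles at* $v$ if, for every $\epsilon>0$, the last index at which it differs from $v$ by more than $\epsilon$ is tame. This index is $0$ if there is none. Any subsequence of a settling sequence settles, since reindexing can only lower indices.

We use Lemma 2 in the following form. If the means $\bar x_n$, listed along the occurrences of $E_n$, settle at $v$, then for each $\epsilon>0$ the first $m$ corresponding values $x_n$ sum to within $\epsilon m+X$ of $mv$, with $X$ tame.

Let $\beta_n^h$ be the law of the state passed to $h$, conditional on $\mathcal F_{n-1}$ and on simulation $n$ visiting $h$. Let $\nu_n^{ha}$ be the corresponding conditional law of the triple selected at $ha$. We prove, by induction on the distance of $h$ from the root, that for all test functions:

* **(A)** $\beta_n^hf$, listed along the visits to $h$, settles at $b_hf$.
* **(B)** $\nu_n^{ha}\phi$, listed along the visits to $ha$, settles at $\bar\phi$.

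The choice of $a$ is $\mathcal F_{n-1}$-measurable, so the state entering $ha$ also has conditional law $\beta_n^h$. Hence (A), (B), and Lemma 2 imply the lemma. At the root, (A) holds because $\beta_n^h=b$.

*(A) implies (B).* Put $g(s)=\iint\phi(s',o,\omega)\,G(ds',do\mid s,a)\,d\omega$, so that $b_hg=\bar\phi$. At a generating visit $\nu_n^{ha}\phi=\beta_n^hg$, which is controlled by (A).

Apply Lemma 2 to the generating visits. It gives a tame $X$ such that the list entries $z^1,z^2,\dots$ satisfy
$$\Big|\sum_{i\le l}\big(\phi(z^i)-\bar\phi\big)\Big|\le\epsilon l/2+X\quad\text{for all }l.$$
If the $m$th visit to $ha$ resamples, then $\nu_n^{ha}$ is the empirical law of a list of length $l\ge|\mathcal C(ha)|>k_o(m-1)^{\alpha_o}$. So $|\nu_n^{ha}\phi-\bar\phi|\le\epsilon$ once
$$m\ge1+\big(2X/(k_o\epsilon)\big)^{1/\alpha_o}.$$
This threshold is tame, which proves (B).

*(B) implies (A) at a $\tau$-likely child $hao$.* A simulation visits $hao$ exactly when $o$ is already in $\mathcal C(ha)$ and the triple selected at $ha$ has observation $o$. The first condition is $\mathcal F_{n-1}$-measurable. Writing $1_o$ for the indicator of observation $o$, we obtain, at visits to $hao$,
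$$\beta_n^{hao}f=\frac{\nu_n^{ha}\big(f(s')1_o\big)}{\nu_n^{ha}(1_o)}.$$
By (B), the denominator settles at $p=p(o\mid b_h,a)\ge\tau$ and the numerator settles at $p\,b_h^{ao}f$. When both errors are at most $\epsilon\tau/2$, the ratio, which lies in $[0,1]$, is within $\epsilon$ of $b_h^{ao}f$. The visits to $hao$ form a subsequence of the visits to $ha$, so (A) follows. ∎

### A.4 Bounding Overestimation

Lemma 3 is not uniform over rare discrete observations, so we assign those observations the largest possible value. Define $\overline V_0=0$ and
$$\overline Q_j(b,a)=R(b,a)+\gamma\,\mathbb E_{bG_a}u(s',o),\qquad\overline V_j(b)=\operatorname*{ess\,sup}_{a\sim\mu}\overline Q_j(b,a),$$
where
$$u(s',o)=\begin{cases}\overline V_{j-1}(b^{ao})&\text{if }o\in D\text{ and }p(o\mid b,a)\ge\tau,\\ H&\text{if }o\in D\text{ and }p(o\mid b,a)<\tau,\\ \overline V_{j-1}(\delta_{s'})&\text{if }o\notin D.\end{cases}$$
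These functions depend on $\tau$ and lie in $[0,H+j]$. Let $S_h(m)$ and $S_{ha}(m)$ be the sums of the first $m$ returns at $h$ and at $ha$.

**Lemma 4.** *Let $h$ be $\tau$-likely with remaining depth $d$, let $j\le d$ be finite, and let $\epsilon>0$. There is a tame $X_h$ such that, for all $m$,*
$$S_h(m)\le m\big(\overline V_j(b_h)+\gamma^jH_{d-j}+\epsilon\big)+X_h.\tag{4}$$
*If $j\ge1$, then for each proposal $a$ at $h$ there is a tame $X_{ha}$ such that, for all $m$,*
$$S_{ha}(m)\le m\big(\overline Q_j(b_h,a)+\gamma^jH_{d-j}+\epsilon\big)+X_{ha}.\tag{5}$$

*Proof.* We induct on $j$, for all runs and nodes at once. For $j=0$, (4) holds because returns are at most $H_d$. Let $j\ge1$, put $e=\gamma^{j-1}H_{d-j}$, and let $u$ be the function above for $(b_h,a)$.

*Action nodes.* There are three kinds of children of $ha$.

First, at most $1/\tau$ children are $\tau$-likely. By induction, the first $l$ values returned by such a child sum to at most $l(u+e+\epsilon)+X_o$, with $X_o$ tame. The initial rollout is absorbed by adding $H$ to $X_o$.

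Second, any other child with $o\in D$ returns values at most $H=u$.

Third, for a triple $z$ with $o\notin D$, let
$$Y(z)=\sup_{l\ge0}\big(T_z(l)-l(u+e+\epsilon)\big).$$
Apply the induction hypothesis at the root of the run from $\delta_{s'}$. It bounds the tail of $Y$ over the seed, uniformly in $(s',o)$. We can therefore choose a constant $y$, depending only on the quantities allowed in Definition 3, such that $\mathbb P_\omega(Y>y)\le\epsilon$ for all $(s',o)$. Set
$$\phi(z)=u(s',o)+H\,1\{o\notin D,\ Y(z)>y\}.$$
Then $T_z(l)\le l(\phi(z)+e+\epsilon)+y$, whether or not $Y(z)>y$. Also $\bar\phi\le\mathbb Eu+H\epsilon$.

Summing over all children and using (2) gives
$$S_{ha}(m)\le\sum_{i\le m}\big(R(s_i,a)+\gamma\phi(z_i)\big)+\gamma m(e+\epsilon)+y(k_om^{\alpha_o}+1)+\sum_oX_o.$$
Apply Lemma 3 to $R(\cdot,a)$ and to $\phi/(2H+j)$, using accuracy $\epsilon/(2H+j)$ for the latter. Since $\alpha_o<1$, the term containing $y$ is at most $\epsilon m$ plus a constant. Thus
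$$S_{ha}(m)\le m\big(\overline Q_j(b_h,a)+\gamma e+(H+4)\epsilon\big)+X$$
with $X$ tame. Rescaling $\epsilon$ proves (5).

*History nodes.* Let $a_1,a_2,\dots$ be the distinct proposals at $h$, in order. The belief $b_h$ depends only on proposals at strict ancestors. Hence, almost surely, $\overline Q_j(b_h,a_i)\le\overline V_j(b_h)$ for every $i$.

Fix $\delta>0$, depending only on $\alpha_a$, with $\rho=\alpha_a(1+\delta)<1$. By (3), $Z=\sup_iX_{ha_i}/i^\delta$ is tame. Summing (5) over the at most $A_m$ actions present gives
$$S_h(m)\le m\big(\overline V_j(b_h)+\gamma e+\epsilon\big)+Z\kappa^{1+\delta}m^\rho.$$
The last term is at most $\epsilon m+CZ^{1/(1-\rho)}$ for a constant $C$. Rescaling $\epsilon$ proves (4). ∎

### A.5 Bounding Underestimation

**Lemma 5.** *Almost surely, the following holds for every node $h$ that is $\tau$-likely for some $\tau$ and has remaining depth $d\ge1$, and for every proposal $a$ at $h$. Both $h$ and $ha$ are visited infinitely often, and for every finite $j$ with $1\le j\le d$,*
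$$\liminf_{m\to\infty}\frac{S_{ha}(m)}m\ge Q_j(b_h,a),\qquad\liminf_{m\to\infty}\frac{S_h(m)}m\ge V_j(b_h).$$

*Proof.* We use only countably many nodes and test functions, so their null sets can be combined.

The root is visited infinitely often. If $h$ is, then every proposal at $h$ is eventually inserted by (2), and is chosen infinitely often by Lemma 1(a). Lemma 3 with $\phi=1_o$ shows that each $o\in D$ is selected at $ha$ with limiting frequency $p(o\mid b_h,a)$. This proves the claim about visits.

For the inequalities we induct on $j$, again for all runs and nodes. The bound by $V_0=0$ is trivial. Let $j\ge1$ and fix a rational $\epsilon>0$.

*Action nodes.* For a triple with $o\notin D$, put
$$Y(z)=\sup_{l\ge0}\big(l(V_{j-1}(\delta_{s'})-\epsilon)-T_z(l)\big).$$
By induction, for each $(s',o)$ this is finite for almost every seed. For a positive integer $y$, let
$$\phi_y(z)=V_{j-1}(\delta_{s'})\,1\{o\notin D,\ Y(z)\le y\}.$$
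Returns are nonnegative, so $T_z(l)\ge l(\phi_y(z)-\epsilon)-y$ for all $l$. During the first $m$ visits to $ha$, the children with $o\notin D$ therefore return a total of at least
$$\sum_{i\le m}\phi_y(z_i)-\epsilon m-y(k_om^{\alpha_o}+1).$$

Now let $F\subseteq D$ be a finite set of observations with $p(o\mid b_h,a)>0$. Each $o\in F$ is selected with that limiting frequency, and the induction hypothesis applies to $hao$. Discarding the other discrete children and applying Lemma 3 gives
$$\liminf_m\frac{S_{ha}(m)}m\ge R(b_h,a)+\gamma\Big(\sum_{o\in F}p(o\mid b_h,a)V_{j-1}(b_h^{ao})+\bar\phi_y-\epsilon\Big).$$
Let $y\to\infty$, let $F$ exhaust the observations of positive probability, and then let $\epsilon\to0$. By monotone convergence, the right side tends to $Q_j(b_h,a)$.

*History nodes.* Take a rational $v<V_j(b_h)$. Almost surely, some proposal $a$ at $h$ has $Q_j(b_h,a)>v$. By the preceding bound, its estimate, and hence its score, is eventually always at least $v$. Since $t_m\to\infty$, Lemma 1(b) gives $\liminf S_h(m)/m\ge v$. Let $v$ increase to $V_j(b_h)$. ∎

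### A.6 Completing the Proof

*Proof of Theorem 1.* We first show that, for each belief $b$ and each finite $j$ with $1\le j\le d_{\max}$,
$$\sup_a|\overline Q_j(b,a)-Q_j(b,a)|\to0\quad\text{as }\tau\to0.\tag{6}$$

Suppose $\mathcal A$ is finite, and induct on $j$. Every observation with $p(o\mid b,a)>0$ has probability at least $\tau$ once $\tau$ is small. So $u(s',o)\to V_{j-1}(b')$ for almost every $(s',o)$. Bounded convergence and the finiteness of $\mathcal A$ give (6).

Suppose instead that (1) holds. For every finite $F\subseteq D$,
$$\zeta(\tau):=\sup_{b,a}\sum_{o\in D:\ p(o\mid b,a)<\tau}p(o\mid b,a)\le|F|\tau+\sup_{s,a}G\big(\mathcal S\times(D\setminus F)\mid s,a\big).$$
Hence $\zeta(\tau)\to0$. Induction on $j$ gives $|\overline Q_j-Q_j|\le jH\zeta(\tau)$, which proves (6).

Fix $\epsilon>0$. Choose a finite $j$ with $1\le j\le d_{\max}$ and $\gamma^jH_{d_{\max}-j}\le\epsilon$. Then choose $\tau$ so that the supremum in (6) is at most $\epsilon$. Let $a_1,a_2,\dots$ be the distinct root proposals. Since $Q_j\le Q^\circ$, Lemma 4 and (3) give tame variables $X$ and $Z$ such that
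$$\hat V_n\le V^\circ(b)+3\epsilon+\frac Xn,\qquad\hat Q_n(a_i)\le Q^\circ(b,a_i)+3\epsilon+\frac{Zi^\delta}{N(ba_i)}.\tag{7}$$

*Part (i).* By Lemma 5, $N(ba_i)\to\infty$ and $\liminf\hat Q_n(a_i)\ge Q^\circ(b,a_i)$. Inequality (7) gives the matching upper bound, since $\epsilon$ is arbitrary.

*Part (ii).* The action $\hat a_n$ is among the first $A_n$ inserted and has at least $n/A_n$ visits. So (7) gives, almost surely,
$$\hat Q_n(\hat a_n)-3\epsilon-Z\kappa^{1+\delta}n^{\rho-1}\le Q^\circ(b,\hat a_n)\le V^\circ(b).\tag{8}$$
Let $B_n$ be the event that, in each of the simulations $t_n+1,\dots,n$, some root action has score at least $V^\circ(b)-\epsilon$. On $B_n$, Lemma 1(b) gives
$$\min\{\hat V_n,\hat Q_n(\hat a_n)\}\ge V^\circ(b)-\epsilon-r_n.\tag{9}$$
Almost surely some proposal has $Q^\circ(b,a)>V^\circ(b)-\epsilon$, so by (i) the event $B_n$ holds for all large $n$. Inequalities (7)–(9) now prove (ii).

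*Part (iii).* When $\mu$ has no atoms, the root proposals are distinct. The pairs consisting of a proposal and its return sequence are then independent and identically distributed. Call a proposal *good* if
$$q_m(a)\ge V^\circ(b)-\epsilon\quad\text{for all }m\ge m_0.$$
By (i), we can fix $m_0$ so that a proposal is good with some probability $\pi>0$.

Take $n$ large enough that $c\sqrt{\log t_n/m_0}\ge H$. After simulation $t_n$, a good action in the tree always has score at least $V^\circ(b)-\epsilon$. Its bonus ensures this while it has fewer than $m_0$ visits, and its estimate ensures it afterwards. By (2),
$$\mathbb P(B_n^c)\le\exp\big(-\pi(k_at_n^{\alpha_a}-O(1))\big).$$
So $B_n$ holds exponentially surely. By tameness, $X/n$ and $Z\kappa^{1+\delta}n^{\rho-1}$ are at most $\epsilon$ exponentially surely. Also $r_n\le\epsilon$ for large $n$. Inequalities (7)–(9) place all three quantities within $6\epsilon$ of $V^\circ(b)$, which proves (iii). ∎

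**Remark 1.** Proposals may come from a law $\mu_h$ that depends measurably on the history. One then adds $h$ as an argument of the values and takes each essential supremum under $\mu_h$. The core proposals can still be drawn in advance, from the root downward, and no constant in Lemmas 1–4 depends on $\mu$. The proof is otherwise the same.

**Remark 2.** The reward is a function of the state and action, as in the problem description of Sunberg and Kochenderfer. Their pseudocode also writes $R(s,a,s')$, but arbitrary joint dependence on $s$ and $s'$ cannot be allowed, because resampling pairs $s$ with the successor of another state. For example, take $d_{\max}=1$, $b$ uniform on $[0,1]$, continuous observations, $s'=s$, and $R=1\{s\ne s'\}$. The true value is $0$ and the estimate tends to $1$.

## Appendix B: Proof of Theorem 2

A sequence $U_m$ satisfies a large deviation principle with speed $K_m\to\infty$ and rate function $I$ if
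$$\limsup_m K_m^{-1}\log\mathbb P(U_m\in F)\le-\inf_FI$$
for closed sets $F$, and the reverse inequality holds with $\liminf$ for open sets. We use two results from Dembo and Zeitouni (1998).

* **Gärtner–Ellis (Theorem 2.3.6).** If $K_m^{-1}\log\mathbb Ee^{\lambda K_mU_m}$ converges for every real $\lambda$ to a finite differentiable function, then the principle holds. The rate function is the Legendre transform of that limit and has compact level sets.
* **Exponential equivalence (Theorem 4.2.13).** Such a principle passes from $U_m$ to $U_m'$ if $K_m^{-1}\log\mathbb P(|U_m-U_m'|>\epsilon)\to-\infty$ for every $\epsilon>0$.

Write $\alpha=\alpha_o$ and $k=k_o$, and consider the return sequence of $a$. Observations do not repeat, so the list length $K_i$ after $i$ visits is deterministic. By (2), $K_i=ki^\alpha+O(1)$.

The list entries $z^1,z^2,\dots$ are independent and identically distributed. Let $J_i$ be the position of the entry used at visit $i$. It equals $K_i$ at a generating visit and is uniform on $\{1,\dots,K_i\}$ otherwise. The $J_i$ are independent of one another and of the entries. Put $K=K_m$ and
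$$p_{l,m}=\frac1m\sum_{i\le m}\mathbb P(J_i=l),\qquad 1\le l\le K.$$
These weights sum to one.

**Lemma 6.** *As $m\to\infty$, $\max_{l\le K}|Kp_{l,m}-w(l/K)|\to0$.*

*Proof.* Suppose entry $l$ is generated at visit $i_l$. Then $mp_{l,m}$ is $1$ plus the sum of $1/K_i$ over resampling visits with $i_l<i\le m$. Including the generating visits changes this sum by at most $\sum_{l'\le K}1/l'=O(\log m)$. Hence, uniformly in $l$,
$$mp_{l,m}=\frac{m^{1-\alpha}-i_l^{1-\alpha}}{k(1-\alpha)}+\mathrm o(m^{1-\alpha}).$$
Since $l=ki_l^\alpha+O(1)$, we also have $(i_l/m)^\alpha=l/K+\mathrm o(1)$ uniformly. Multiply by $K/m$ and use the uniform continuity of $w$ on $[0,1]$. ∎

*Proof of Theorem 2.* Let $\xi_l$ be the value of $\xi$ at entry $z^l$, and put $W_m=\sum_{l\le K}p_{l,m}\xi_l$. Independence, Lemma 6, and convergence of Riemann sums give
$$\frac1K\log\mathbb Ee^{\lambda KW_m}=\frac1K\sum_{l\le K}\log\mathbb Ee^{\lambda Kp_{l,m}\xi}\longrightarrow\Lambda(\lambda).$$
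The function $\Lambda$ is finite and smooth because $\xi$ and $w$ are bounded. So $W_m$ satisfies the claimed principle. We show that it is exponentially equivalent to $q_m(a)-Q_{\rm MDP}(b,a)$.

Fix $\epsilon>0$. With $N_l=\#\{i\le m:J_i=l\}$, we have
$$q_m(a)=\frac1m\sum_{i\le m}R(s_i,a)+\frac\gamma m\sum_{l\le K}T_{z^l}(N_l).$$
By Theorem 1(ii) for the run from $\delta_{s'}$, the variable
$$Y(z)=\sup_{t\ge0}\big(|T_z(t)-tv(s')|-\epsilon t\big)$$
is almost surely finite. It is zero if $d_{\max}=1$. For $y>0$, let $\chi=1\{Y>y\}$ and $\pi_y=\mathbb E\chi$, so that $\pi_y\to0$ as $y\to\infty$. For all $t$,
$$|T_z(t)-tv(s')|\le t\big(\epsilon+H\chi(z)\big)+y.\tag{10}$$

For any $[0,1]$-valued $\phi$, Hoeffding's inequality conditional on the entries gives
$$\mathbb P\Big(\Big|\frac1m\sum_{i\le m}\phi(z^{J_i})-\sum_{l\le K}p_{l,m}\phi(z^l)\Big|>\epsilon\Big)\le2e^{-2\epsilon^2m}.$$
Use this for $\phi=v/H$ and $\phi=\chi$, and apply Hoeffding's inequality to the independent rewards $R(s_i,a)$. Together with (10), this shows that outside an event of probability at most $6e^{-2\epsilon^2m}$,
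$$|q_m(a)-Q_{\rm MDP}(b,a)-W_m|\le2(H+1)\epsilon+\frac{yK}m+H\sum_{l\le K}p_{l,m}\chi(z^l).$$

By Lemma 6, $p_{l,m}\le C/K$ for a constant $C$. A union bound over subsets gives
$$\mathbb P\Big(\sum_{l\le K}\chi(z^l)\ge\epsilon K\Big)\le2^K\pi_y^{\epsilon K}.$$
Since $K/m\to0$, there is a $C'$, independent of $\epsilon$ and $y$, such that
$$\limsup_m\frac1K\log\mathbb P\big(|q_m(a)-Q_{\rm MDP}(b,a)-W_m|>C'\epsilon\big)\le\log2+\epsilon\log\pi_y.$$
Letting $y\to\infty$ proves exponential equivalence, and with it the large deviation principle.

The variable $\xi$ is centered and lies in an interval of length $H$, and direct integration gives $\int_0^1w^2=2/(2-\alpha)$. By Hoeffding's lemma,
$$\Lambda(\lambda)\le\frac{\lambda^2H^2}{4(2-\alpha)}.$$
Taking Legendre transforms gives $I(x)\ge(2-\alpha)x^2/H^2$.

If $\xi$ is not almost surely zero, then $\Lambda'(0)=0$ and $\Lambda''(0)>0$. The range of $\Lambda'$ therefore contains an open interval around $0$, on which $I$ is finite and continuous. Since $I$ is convex and vanishes at $0$, the upper and lower large deviation bounds for $\{|x|>\epsilon\}$ agree for small $\epsilon$. This gives the stated limit. ∎

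*Proof of Corollary 2.* By Theorem 2, there is a $C_1$ such that, for every action and every $m$,
$$\mathbb P\big(|q_m(a)-Q_{\rm MDP}(b,a)|>\epsilon\big)\le C_1e^{-m^{\alpha_o}/C_1}.$$
By (2) and the full support of $\mu$, all actions are present at the root by simulation $n/2$ exponentially surely. On that event, for large $n$, Lemma 1(a) gives each action at least $c_*\log n$ visits. Summing the displayed bound over actions and over $m\ge c_*\log n$, and enlarging the constant, proves the corollary. ∎

## Appendix C: Proof of Proposition 2

The observation space is countable, so $V^\circ(b)$ is the optimal value $3/4$.

Consider a companion problem that is identical except that every observation is uniform on $[0,1]$. In that problem all root actions $a\ge2$ have QMDP value $1$, and their return sequences have the same law. Fix $\epsilon>0$. By Theorem 1(i), there is an $m_0$ such that, with probability at least $1-\epsilon$, such a sequence satisfies $q_m\ge1-\epsilon$ for every $m\ge m_0$.

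Return to the original problem. A proposal satisfies $a\ge3\log_2n$ with probability $1/\lceil3\log_2n\rceil$. By (2), the number of root proposals made by simulation $t_n$ grows at least as a positive power of $n$. So, with probability tending to one, such an action has been proposed by then. Let $a$ be the first one.

Draw in advance the first $n$ observations that node $ba$ would generate. They are independent of the states, and they are distinct except with probability at most $n^22^{-a}\le1/n$. Observations at the last step do not affect returns, and neither proposals nor rollouts use observation values. Thus, when these $n$ observations are distinct, the first $n$ terms of the return sequence of $a$ can be coupled to equal those in the companion problem.

For large $n$ we have $c\sqrt{\log t_n/m_0}\ge1$. With probability at least $1-\epsilon-\mathrm o(1)$, the action $a$ therefore has score at least $1-\epsilon$ throughout simulations $t_n+1,\dots,n$. Lemma 1(b), which does not use Assumption 1, then gives
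$$\min\{\hat V_n,\hat Q_n(\hat a_n)\}\ge1-\epsilon-r_n.$$
All returns are at most $1$ and $\epsilon$ is arbitrary, so both quantities converge to $1$ in probability. The estimate of action $1$ never exceeds $3/4$. With probability tending to one, action $1$ is therefore neither the most visited action nor the action with the largest estimate. ∎
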